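# Convergence rates for discretizations of many-stage stochastic programs via a fixed integration quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper finds the rate at which scenario trees built from one fixed quadrature converge when the number $K$ of stages on a given time horizon grows. The problems are driven by controlled time series with steps of order $K^{-1/2}$ and with independent innovations that have all moments. Drift, volatility and cost may depend on the whole past, and the volatility may be singular and decision dependent. All three are assumed Lipschitz in a state of fixed dimension, so hard constraints may involve the decisions only. For a quadrature of degree $r\ge2$, the error in the optimal value is at most $K^{-\alpha_r+o(1)}$, where $\alpha_r=\frac12-\frac1{2+(r-1)2^r}$. When the degree is exactly $r$ and the state has at least two components, this exponent is sharp over the class, which includes nonconvex problems. For scalar Gaussian innovations, no tree with $q$ branches per node and uniformly bounded innovations has a better exponent than the product of $q$-point Gauss–Hermite rules. In Markovian problems with bounded coefficients, the same upper bound holds for the distance to the continuous-time limit.

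**Keywords** Stochastic programming · Discretization · Quadrature · Moment matching · Rate of convergence

**Mathematics Subject Classification** 90C15 · 49M25 · 93E20 · 65D32

## 1 Introduction

A scenario tree with many stages can afford only a few branches at each node. A common response is to choose the branches so that they reproduce a few moments of the underlying distribution; see Høyland and Wallace [9]. This paper studies the accuracy of that approach in the following model.

The interval $[0,1]$ is divided into $K$ periods of length $h=1/K$. The *innovations* $\varepsilon_1,\dots,\varepsilon_K$ are random vectors in $\mathbb R^d$ with joint distribution $P$. A *policy* is a sequence $x=(x_0,\dots,x_K)$ in which $x_k\in\mathbb R^{n_k}$ is a Borel function of $\varepsilon_1,\dots,\varepsilon_k$. It determines the *states* $z_k\in\mathbb R^m$ through

$$z_0=0,\qquad z_k=z_{k-1}+h\,b_k(x,z)+\sqrt h\,\sigma_k(x,z)\varepsilon_k, \tag{1}$$

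where $b_k$ and $\sigma_k$ are Borel functions of $x_0,\dots,x_{k-1}$ and $z_0,\dots,z_{k-1}$. The problem is to

$$\text{minimize}\quad E^Pf(x,z)\quad\text{over all policies }x, \tag{$SP(P)$}$$

and its optimal value is denoted by $\operatorname{val}(P)$. The true innovations are independent with a common law $\mu$, so that $P=\mu^K$. Replacing $\mu$ by a finitely supported probability measure $\nu$, a *quadrature*, gives the finite-dimensional problem $SP(\nu^K)$.

Pennanen [19], building on [18], proved that products of quadratures give epi-convergent discretizations when the stages are fixed and the quadratures converge weakly. He left aside two questions. One is how to choose the tree so as to reach a prescribed accuracy. The other is what happens when the time step is refined, for which he pointed to the framework of Back and Pliska [1]. Quantitative results for fixed stages follow from the stability theory of Heitsch et al. [8] and from the nested distance of Pflug and Pichler [20,21]. These also require the branching to grow.

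For fixed branching and a vanishing time step, convergence of Markovian problems is classical; see Kushner and Dupuis [15]. Rates for degenerate problems were obtained by Krylov [13,14], Barles and Jakobsen [2] and Debrabant and Jakobsen [6]. The closest result known to us is that of Picarelli and Reisinger [22]. They bound the error of the $q$-point Gauss–Hermite rule in Markovian problems by $CK^{-(q-1)/(2q)}$, which is $CK^{-1/4}$ for a binomial tree. For path-dependent problems with controlled volatility, Dolinsky [7] and Tan [24] reach exponents up to $1/8$ by means of a coupling of Sakhanenko [23]. Better rates are available from the couplings of Kifer [11] and Bartl et al. [3], but these concern processes that the decisions do not influence.

Our aim is to find the exact exponent for $SP(P)$ when $b_k$, $\sigma_k$ and $f$ are Lipschitz in $z$. If $\nu$ reproduces the moments of $\mu$ up to order $r$, the exponent is

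$$\alpha_r=\frac12-\frac1{2+(r-1)2^r}. \tag{2}$$

Thus $\alpha_2=1/3$, $\alpha_3=4/9$ and $\alpha_5=32/65$. The last two replace the exponents $1/4$ and $1/3$ of [22] for the rules with two and three points. The upper bound needs no Markov property, convexity or nondegeneracy, and its constant does not depend on the dimensions of the decisions. The matching lower bound also applies to trees whose quadratures change from node to node.

The results concern accuracy for a given branching. The number of scenarios remains exponential in $K$. The upper bound loses an arbitrarily small amount in the exponent. The problems that give the lower bound are nonconvex and history dependent, and we do not claim that (2) is sharp for convex or Markovian problems alone.

Section 2 states the assumptions and Sect. 3 gives examples. The two main theorems are in Sect. 4. Section 5 applies them to first-stage solutions, to the choice of a tree and to continuous-time problems. They are proved in Sects. 6 and 7.

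## 2 Lipschitz problems

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|z\|_\infty=\max_k|z_k|$.

**Assumption 1** *The law $\mu$ has mean zero, identity covariance and finite moments of all orders.*

**Assumption 2**

1. *There is a constant $\kappa$ such that, for all $k,x,z,z'$,*
$$|b_k(x,0)|+|\sigma_k(x,0)|\le\kappa,$$
$$|b_k(x,z)-b_k(x,z')|+|\sigma_k(x,z)-\sigma_k(x,z')|\le\kappa\|z-z'\|_\infty .$$
2. *The function $f$ is Borel with values in $(-\infty,+\infty]$, the number $\inf_xf(x,0)$ is finite, and*
$$f(x,z)\le f(x,z')+\|z-z'\|_\infty\quad\text{for all }x,z,z'.$$

Nothing beyond measurability is required of the dependence on $x$. Infinite values of $f$ can express any Borel constraints on the decisions, including integrality. Constraints on the states have to be expressed by Lipschitz penalties. The data may change with $K$, provided that $m$ and $\kappa$ do not.

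## 3 Controlled time series models

If $b_k$ and $\sigma_k$ do not depend on $x$ and $\mu$ is Gaussian, (1) is the conditionally Gaussian model of [19, Example 1], written for periods of length $h$. This covers vector autoregressions in levels, equilibrium correction models and discretized geometric Brownian motions. A nonzero initial state is removed by a translation.

*Example 1 (GARCH)* In the scaling of Nelson [16], the variance follows

$$v_k=v_{k-1}+h(c_0-c_1v_{k-1})+\sqrt h\,c_2v_{k-1}(e_k^2-1),$$

where the $e_k$ are independent standard normal variables. Let the log return be $\sqrt{h\max\{v_{k-1},v_{\min}\}}\,e_k$ with $v_{\min}>0$. This is of the form (1) with $\varepsilon_k=(e_k,(e_k^2-1)/\sqrt2)$.

*Example 2 (Asset-liability management)* Let $s$ be an uncontrolled series of the form (1), and let the wealth satisfy

$$w_k=w_{k-1}+x_{k-1}\cdot\big(h\beta(s_{k-1})+\sqrt h\,\Sigma(s_{k-1})\varepsilon_k\big)-h\,c(s_{k-1}).$$

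Here $\beta$, $\Sigma$ and the claims $c$ are Lipschitz, and the invested amounts $x_k$ are confined to a bounded set. The state is $z=(s,w)$. The cost may combine the terminal shortfall, the maximum drawdown and arbitrary nonnegative trading costs. The volatility of $z$ is decision dependent and typically singular.

## 4 Discretization procedure

We say that $\nu$ has *degree* $r$ if it gives the same integral as $\mu$ to every polynomial of degree at most $r$. The procedure is that of [19, Sect. 4], except that the quadrature is held fixed.

**Discretization procedure**

1. Choose a quadrature $\nu$ of degree $r\ge2$.
2. Use it at every stage, and solve $SP(\nu^K)$.

The first main result bounds the error. It does not need $\nu$ to be finitely supported.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\nu$ be a probability measure of degree $r\ge2$ with finite moments of all orders. For every $\eta>0$ there is a constant $C$, depending only on $\mu,\nu,m,\kappa,r$ and $\eta$, such that*

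$$|\operatorname{val}(\mu^K)-\operatorname{val}(\nu^K)|\le CK^{-\alpha_r+\eta}. \tag{3}$$

The proof is given in Sect. 6.

The second result concerns general trees. A *scenario tree* is a finitely supported distribution $Q$ of $(\varepsilon_1,\dots,\varepsilon_K)$. Its *local quadratures* are the conditional laws of $\varepsilon_k$ given the histories of positive probability.

**Theorem 2** *Let $d=1$, let Assumption 1 hold, and fix $r\ge1$, $B>0$ and $\Delta\in(0,1]$. There is a $c>0$ such that the following holds for all large $K$. Let $Q$ be a scenario tree each of whose local quadratures $\nu$ is supported in $[-B,B]$ and satisfies*

$$\max_{1\le i\le r+1}\Big|\int e^i\,(\mu-\nu)(de)\Big|\ge\Delta .$$

*Then there is a problem satisfying Assumption 2 with $m=2$ and $\kappa=2$ such that*

$$\operatorname{val}(Q)\le\operatorname{val}(\mu^K)-cK^{-\alpha_r}.$$

The proof is given in Sect. 7.

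Theorem 2 says that such a tree always promises gains that the true model does not offer. Spurious arbitrage, studied by Klaassen [12], is the crudest form of this effect. Since $\alpha_1=0$, a fixed Monte Carlo or quasi-Monte Carlo rule with a wrong mean or variance has a worst-case error that does not vanish. An affine correction of its points gives degree 2, provided that they do not lie in a hyperplane.

Theorem 1 cannot be obtained from the nested distance. Under a bicausal coupling $(\varepsilon,\varepsilon')$ of $\mu^K$ and $\nu^K$, the process $\sqrt h\sum_{i\le k}(\varepsilon_i-\varepsilon'_i)$ is a martingale. By Davis's inequality [5], its expected maximum norm is at least a constant times $h\sum_kE|\varepsilon_k-\varepsilon_k'|$. This is bounded below by the Wasserstein distance between $\mu$ and $\nu$, whatever $K$ is.

The proof of Theorem 1 starts from Krylov's method [13,14] of perturbing the coefficients and smoothing the value functions. That method bounds the quadrature error at each stage separately and discards the slack in the dynamic programming inequality. We keep the slack. If the derivatives of order $r+1$ are large along a trajectory, then those of lower order must fluctuate, and the fluctuations force a total slack that exceeds the total quadrature error. The difficulty is that a singular volatility, whose direction the policy can rotate, moves only some of the derivatives. Lemmas 2 and 3 overcome this by random changes of coordinates.

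## 5 Applications

### 5.1 First-stage solutions

Let $F^P(\bar x_0)$ be the optimal value of $SP(P)$ under the additional constraint $x_0=\bar x_0$.

**Theorem 3** *Under the assumptions of Theorem 1, the functions $F^{\mu^K}$ and $F^{\nu^K}$ have the same effective domain, on which they differ by at most $CK^{-\alpha_r+\eta}$. Every $\epsilon$-optimal first-stage solution of $SP(\nu^K)$ is therefore $(\epsilon+2CK^{-\alpha_r+\eta})$-optimal in $SP(\mu^K)$.*

*Proof* If $f(x,0)=+\infty$ whenever $x_0=\bar x_0$, both values are infinite. Otherwise Assumption 2 remains valid when the indicator of $\{x_0=\bar x_0\}$ is added to $f$, and Theorem 1 applies. □

### 5.2 Trees with a given number of branches

Fix $m\ge2$ and $\kappa\ge2$. Let $\operatorname{err}(Q)$ be the supremum of $|\operatorname{val}(Q)-\operatorname{val}(\mu^K)|$ over the problems that satisfy Assumption 2.

**Theorem 4** *Let Assumption 1 hold and let $K\to\infty$.*

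(a) *If a quadrature $\nu$ has degree $r\ge2$ but not $r+1$, then $\operatorname{err}(\nu^K)=K^{-\alpha_r+o(1)}$.*

(b) *Let $d=1$ and $q\ge2$, let $\mu$ have infinite support, and let $[-B,B]$ contain the nodes of its $q$-point Gauss rule. Over all trees whose local quadratures have at most $q$ points, all in $[-B,B]$,*
$$\inf_Q\operatorname{err}(Q)=K^{-\frac12+\frac1{2+(q-1)4^q}+o(1)}.$$
*The product of Gauss rules attains this rate.*

*Proof* The Gauss rule has degree $2q-1$, so both upper bounds follow from Theorem 1.

In (a), choose a unit vector $u$ such that $(u\cdot e)^{r+1}$ has different integrals under $\mu$ and $\nu$. Apply Theorem 2 to the laws of $u\cdot e$, and replace $\sigma_k$ by $\sigma_ku^T$. The estimate (20) below uses only that each innovation is independent of the earlier innovations and decisions. It is therefore unaffected by the additional observations.

In (b), the measures with at most $q$ points in $[-B,B]$ form a weakly compact set. None has degree $2q$, because each gives integral zero to the square of a nonzero polynomial of degree $q$. Hence Theorem 2 applies with $r=2q-1$ and some $\Delta>0$. □

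### 5.3 Problems in continuous time

Let $X\subset\mathbb R^n$ be a nonempty Borel set. Let $b$ and $\sigma$ be bounded Borel functions of $(a,z)$ that are Lipschitz in $z$ uniformly in $a$, and let $F$ be 1-Lipschitz. With $\mathsf W$ a Brownian motion, define

$$V=\inf EF(Z_1),\qquad dZ_t=b(a_t,Z_t)\,dt+\sigma(a_t,Z_t)\,d\mathsf W_t,\quad Z_0=0,$$

where the infimum is over progressively measurable $X$-valued controls. Bounded Lipschitz running costs and Lipschitz dependence on time can be included through additional state variables. The discrete problem has the coefficients $b(x_{k-1},z_{k-1})$ and $\sigma(x_{k-1},z_{k-1})$, the cost $F(z_K)$ and the constraints $x_k\in X$.

**Theorem 5** *Let $\mu$ be standard Gaussian. For every $\eta>0$,*
$$|V-\operatorname{val}(\mu^K)|\le CK^{-1/2+\eta}.$$
*Consequently $|V-\operatorname{val}(\nu^K)|\le CK^{-\alpha_r+\eta}$ for every quadrature $\nu$ of degree $r\ge2$. The constants do not depend on $K$.*

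For the error caused by piecewise constant controls, the earlier exponents known to us are $1/6$, due to Krylov [13], and $1/4$, due to Jakobsen et al. [10].

*Proof* A discrete policy defines a piecewise constant control. The strong error bound for the Euler scheme then gives $V\le\operatorname{val}(\mu^K)+C\sqrt h$.

For the converse, let $\eta$ be small and $K$ large, and put $\delta=K^{\eta-1/2}$ and $\rho=\delta K^\eta$. Define $w_K=F$ and

$$w_k(z)=\inf_{a\in X,\ |\zeta-z|\le\rho}\int w_{k+1}\big(z+hb(a,\zeta)+\sqrt h\,\sigma(a,\zeta)e\big)\,\mu(de),\qquad 0\le k<K.$$

These are the value functions of a problem with controls $(a,\zeta-z)$ and bounded Lipschitz coefficients. The usual Gronwall estimates give

$$|w_k(z)-w_l(z')|\le C\big(|z-z'|+\sqrt{h|k-l|}\big),\qquad w_0(0)\ge\operatorname{val}(\mu^K)-C\rho. \tag{4}$$

Set $w_k=w_0$ for $k<0$, $w_k=F$ for $k>K$, and $w(t,z)=w_{\lfloor t/h\rfloor}(z)$. Let $u=w*\varphi$, where $\varphi$ is the probability density proportional to $\exp(-\sqrt{1+t^2/\delta^4+|z|^2/\delta^2})$. By (4), $|u-w|\le C\delta$.

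Fix $a\in X$ and $(\bar t,\bar z)$ with $\rho^2\le\bar t\le1-\rho^2$. Let $\mathcal L=\partial_t+b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2)$, with the coefficients frozen at $(a,\bar z)$, and let $e^{h\mathcal L}$ be its transition operator. The function $s=e^{h\mathcal L}w-w$ is bounded. It is nonnegative when $0\le t<1$ and $|z-\bar z|\le\rho$. For $i\ge1$, differentiation of $\varphi$ and (4) give

$$|(h\mathcal L)^i\varphi|\le C_iK^{-2i\eta}\varphi,\qquad |(h\mathcal L)^iu|\le C_iK^{-2i\eta}.$$

Take $M\ge1/\eta$, and let $\beta$ be the Taylor polynomial of degree $M$ of $\xi/(e^\xi-1)$. Expanding $e^{h\mathcal L}$ to order $M$, as in the Euler–Maclaurin formula, yields

$$h\mathcal Lu=\beta(h\mathcal L)(e^{h\mathcal L}u-u)+O(K^{-2})=s*\big(\beta(h\mathcal L)\varphi\big)+O(K^{-2}).$$

Since $\beta(0)=1$, we have $0\le\beta(h\mathcal L)\varphi\le2\varphi$ for large $K$. In the convolution at $(\bar t,\bar z)$, the region where $s$ may be negative has $\varphi$-mass at most $C\exp(-cK^\eta)$. Hence $\mathcal Lu(\bar t,\bar z)\ge-C/K$.

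Itô's formula now gives $u(\rho^2,0)\le Eu(1-\rho^2,Z_{1-2\rho^2})+C/K$ for every control. By (4), $\operatorname{val}(\mu^K)\le EF(Z_1)+C\rho$. This proves the first claim with $2\eta$ in place of $\eta$. The second follows from Theorem 1. □

## 6 Proof of Theorem 1

In this section, $C$ and $c$ denote positive constants that depend only on $\mu,\nu,m,\kappa,r$ and $\eta$. We begin with two standard estimates, valid under both $\mu^K$ and $\nu^K$.

**Lemma 1** *Let $x$ be a policy with states $z$.*

(a) *For each $p\ge1$, $E\|z\|_\infty^p\le C_p$.*

(b) *There is a constant $C_0$ with the following property. If $\zeta$ is adapted, $\zeta_0=0$, $z_0'\in\mathbb R^m$ and*
$$z'_k=z'_{k-1}+hb_k(x,\zeta)+\sqrt h\,\sigma_k(x,\zeta)\varepsilon_k, \tag{5}$$
*then $E\|z-\zeta\|_\infty\le C_0E\|z'-\zeta\|_\infty$.*

*Proof* Part (a) follows from the inequalities of Burkholder and Gronwall. In (b), we may assume that $D=E\|z'-\zeta\|_\infty$ is finite. Induction on $k$ then shows that $e_k=\max_{i\le k}|z_i-\zeta_i|$ is integrable. The expected maximum of a martingale is at most a constant times the expectation of its conditional square function [5]. Subtracting (5) from (1) thus gives

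$$Ee_k\le2D+CE\Big(h\sum_{i<k}e_i^2\Big)^{1/2}\le2D+\tfrac12Ee_k+Ch\sum_{i<k}Ee_i ,$$

and Gronwall's inequality applies. □

Fix an integer $M\ge r+1$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree at most $M$. For $p\in\mathcal P$ and $\tau\in\mathbb R^{m\times d}$, put

$$\|p\|_j^2=\sum_{i\ge j}|\nabla^ip(0)|^2,\qquad \partial_\tau p=\tau^T\nabla p .$$

The seminorms extend to arrays of polynomials, such as $\partial_\tau^ip$, by summing squares. We have $\|\partial_\tau p\|_j\le|\tau|\,\|p\|_{j+1}$, and $\|p\circ T\|_j\le\|p\|_j$ for every linear contraction $T$. For $|\tau|\le\lambda\le1$, Taylor's formula gives

$$\|p(\cdot+\tau e)-p-e\cdot\partial_\tau p\|_j\le C\lambda(1+|e|)^M\|\partial_\tau p\|_j. \tag{6}$$

The operator $A_\tau p=\int p(\cdot+\tau e)\,\nu(de)$ commutes with differentiation. For small $\lambda$, (6) implies

$$\tfrac12\|p\|_j\le\|A_\tau p\|_j\le2\|p\|_j. \tag{7}$$

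The next lemma supplies coordinates in which a polynomial is small, while the directions along which it is nearly constant remain bounded. Its potential is built from the logarithmic barrier of semidefinite programming [17].

**Lemma 2** *Let $1\le j<M$ and $R>0$. One can assign to each $p\in\mathcal P$, continuously, a number $\Psi(p)$, a linear functional $U_p$ on $\mathcal P$ and an invertible contraction $T_p$ of $\mathbb R^m$ so that*
$$D(p,p'):=\Psi(p)-\Psi(p')-U_{p'}(p-p')\ge0$$
*and the following hold with a constant $C$ that depends only on $m$ and $M$.*

(a) *$U_0=0$ and $|U_{p'}(p)|\le C\|p\|_{j+1}$.*

(b) *$\|p\circ T_{p'}\|_{j+1}\le C(R+D(p,p'))$.*

(c) *If $D(p,p')\le R$, $|\tau|\le\lambda$ and $\|\partial_\tau p\|_j\le\lambda R$, then $|T_{p'}^{-1}\tau|\le C\lambda$.*

*Proof* Let $\iota$ range over the sequences of coordinate indices of lengths $j-1,\dots,M-2$. Write $\partial_\iota$ for the corresponding partial derivative and $H_\iota(p)=\nabla^2\partial_\iota p(0)$. For a symmetric contraction $T$,

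$$\|p\|_{j+1}^2=\sum_\iota|H_\iota(p)|^2,\quad \|\partial_\tau p\|_j^2=\sum_\iota|H_\iota(p)\tau|^2,\quad \|p\circ T\|_{j+1}^2\le\sum_\iota|TH_\iota(p)T|^2. \tag{8}$$

For a symmetric matrix $H$, put $H^\pm=\frac12\big((H^2+4R^2I)^{1/2}\pm H\big)+RI$. A calculation on the eigenvalues shows that

$$H^+-H^-=H,\qquad H^\pm\succeq RI,\qquad R(H^+)^{-1}+R(H^-)^{-1}=I. \tag{9}$$

Define

$$\Psi(p)=\sum_{\iota,\pm}\Big(\tfrac12\operatorname{tr}H_\iota(p)^\pm-R\log\det H_\iota(p)^\pm\Big),$$

$$U_{p'}(p)=\sum_\iota\operatorname{tr}\Big[\big(\tfrac12I-R(H_\iota(p')^+)^{-1}\big)H_\iota(p)\Big],$$

$$N_p=\frac1R\sum_{\iota,\pm}H_\iota(p)^\pm,\qquad T_p=N_p^{-1/2}.$$

Since $N_p\succeq I$, the matrix $T_p$ is a contraction. Part (a) follows from (8), (9) and $0^\pm=2RI$. Substituting (9) into the definition of $D$ gives

$$D(p,p')=R\sum(t-1-\log t)\ge0,$$

where the sum is over all eigenvalues $t$ of all the matrices $(H_\iota(p')^\pm)^{-1}H_\iota(p)^\pm$. These eigenvalues are positive.

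Because $t\le2+2(t-1-\log t)$, each $t$ is at most $2+2D(p,p')/R$. Hence

$$0\preceq T_{p'}H_\iota(p)^\pm T_{p'}\preceq2\big(R+D(p,p')\big)I,$$

and (b) follows from (8).

If $D(p,p')\le R$, each $t$ is at least $\exp(-2)$, so $N_{p'}\preceq\exp(2)N_p$. Under the other hypotheses of (c), each $H=H_\iota(p)$ satisfies

$$\operatorname{tr}\big[\tau^T(H^++H^-)\tau\big]\le|\tau|\,|H\tau|+4R|\tau|^2\le5R\lambda^2 .$$

Therefore $|T_{p'}^{-1}\tau|^2=\operatorname{tr}[\tau^TN_{p'}\tau]\le C\lambda^2$. □

Let $Y_1,\dots,Y_n$ be independent with law $\nu$, and let $(\mathcal G_k)$ be their completed filtration. A sequence is *predictable* if its $k$th term is $\mathcal G_{k-1}$-measurable. For an integrable adapted sequence $W_1,\dots,W_n$ in $\mathcal P$, put

$$\bar W_k=E[W_k\mid\mathcal G_{k-1}],\qquad\bar W_{n+1}=0,\qquad \mathcal V_j(W)=E\sum_{k=1}^n\|\bar W_{k+1}-W_k\|_j .$$

Thus $\mathcal V_j$ measures the total drift of $W$ together with its final size. The following interpolation inequality is the key step.

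**Lemma 3** *Let $1\le j\le r+1$, $\theta=2^{j-r-1}$ and $L\ge2$, and let $\lambda>0$ be smaller than a constant that depends only on $\nu,m$ and $M$. Let $g_k\in\mathcal P$, $\tau_k\in\mathbb R^{m\times d}$ and the indicators of a random set $S\subset\{1,\dots,n\}$ be predictable. Assume that, for $k\in S$,*

$$W_k=g_k(\cdot+\tau_kY_k),\quad|\tau_k|\le\lambda,\quad\|\bar W_k\|_j\le L,\quad|\partial_{\tau_k}^{r+1}\bar W_k(0)|\ge\lambda^{r+1}/L .$$

*Then, with $\mathcal A=E\sum_{k\in S}\|\bar W_k\|_j$,*

$$E\sum_{k\in S}|\partial_{\tau_k}^{r+1}\bar W_k(0)|\le C(\log L)^{2(r+1-j)}\,\lambda^{r+1}\mathcal A^\theta\big(\mathcal V_j(W)/\lambda^2\big)^{1-\theta}. \tag{10}$$

*Proof* For $j=r+1$, (10) holds term by term. Let $j\le r$, and assume the lemma for $j+1$. For $k\in S$,

$$1/L\le\|\partial_{\tau_k}\bar W_k\|_j/\lambda\le\|\bar W_k\|_j\le L .$$

We can therefore split $S$ into $C(\log L)^2$ predictable sets, on each of which

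$$R/2<\|\partial_{\tau_k}\bar W_k\|_j/\lambda\le R,\qquad\Lambda/2<\|\bar W_k\|_j\le\Lambda$$

for fixed powers of two $R\le\Lambda$. It suffices to treat one such set, again called $S$, with two fewer logarithms.

*Step 1: the size of $S$.* The function $\psi(p)=(\Lambda^2+\|p\|_j^2)^{1/2}$ is convex, 1-Lipschitz for $\|\cdot\|_j$ and smallest at zero. Telescoping gives

$$E\sum_{k=1}^n\big(\psi(W_k)-\psi(\bar W_k)\big)\le\mathcal V_j(W). \tag{11}$$

Each term has a nonnegative conditional expectation. We estimate it from below for $k\in S$.

On $\{\|p\|_j\le2\Lambda\}$, the Hessian of $\psi$ is at least $(c/\Lambda)\|\cdot\|_j^2$. By convexity along rays, $\psi(W_k)$ exceeds the linearization of $\psi$ at $\bar W_k$ by at least $ct^2/(\Lambda+t)$, where $t=\|W_k-\bar W_k\|_j$.

The law $\nu$ is not supported in a hyperplane, so $E\|Y_k\cdot\mathbf p\|_j\ge c\|\mathbf p\|_j$ for all $\mathbf p\in\mathcal P^d$. Since $\bar W_k=A_{\tau_k}g_k$, it follows from (6) and (7) that, for small $\lambda$,

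$$E[t\mid\mathcal G_{k-1}]\ge c\|\partial_{\tau_k}g_k\|_j\ge c\lambda R .$$

The function $t^2/(\Lambda+t)$ is convex and increasing, and $\lambda R\le\Lambda$. By Jensen's inequality, each term of (11) with $k\in S$ has conditional expectation at least $c\lambda^2R^2/\Lambda$. Thus $\lambda^2R^2E|S|\le C\Lambda\mathcal V_j(W)$. We also have $\Lambda E|S|\le2\mathcal A$. Multiplying these inequalities gives

$$R\,E|S|\le C\big(\mathcal A\,\mathcal V_j(W)/\lambda^2\big)^{1/2}. \tag{12}$$

*Step 2: a change of coordinates.* Apply Lemma 2 with the present $j$ and $R$. Put $p_0=\bar W_0=0$. For $k=1,\dots,n+1$, call $k$ a *reset* if $D(\bar W_k,p_{k-1})>R$. Set $p_k=\bar W_k$ at a reset and $p_k=p_{k-1}$ otherwise. The sequence $(p_k)$ is predictable, and $D(\bar W_k,p_k)\le R$ for every $k$. Moreover,

$$\begin{aligned}\sum_{\text{resets }k}D(\bar W_k,p_{k-1})&=\sum_{k=1}^{n+1}\big[D(\bar W_k,p_{k-1})-D(\bar W_k,p_k)\big]\\&\le\sum_{k=0}^n\big[D(\bar W_{k+1},p_k)-D(\bar W_k,p_k)\big]=-\sum_{k=1}^nU_{p_k}(\bar W_{k+1}-\bar W_k).\end{aligned}$$

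In the last equality, the values of $\Psi$ cancel because $\bar W_0=\bar W_{n+1}=0$, and $U_{p_0}=0$. By predictability, $\bar W_k$ can be replaced by $W_k$ in the expectation of the last sum. Lemma 2(a) then gives

$$E\sum_{\text{resets }k}D(\bar W_k,p_{k-1})\le C\mathcal V_j(W). \tag{13}$$

Define $W'_k=W_k\circ T_{p_k}$. Then $\bar W'_k=\bar W_k\circ T_{p_k}$, and

$$\bar W'_{k+1}-W'_k=(\bar W_{k+1}-W_k)\circ T_{p_k}+\big[\bar W_{k+1}\circ T_{p_{k+1}}-\bar W_{k+1}\circ T_{p_k}\big].$$

The bracket vanishes unless $k+1$ is a reset. In that case its seminorm $\|\cdot\|_{j+1}$ is at most $CD(\bar W_{k+1},p_k)$, by Lemma 2(b). Using (13), and Lemma 2(b) once more, we obtain

$$\mathcal V_{j+1}(W')\le C\mathcal V_j(W),\qquad E\sum_{k\in S}\|\bar W'_k\|_{j+1}\le CR\,E|S|. \tag{14}$$

*Step 3: the induction.* For $k\in S$, let $\tau'_k=T_{p_k}^{-1}\tau_k$. By Lemma 2(c), $|\tau_k'|\le C_1\lambda$ for a constant $C_1\ge1$. Furthermore,

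$$W'_k=(g_k\circ T_{p_k})(\cdot+\tau_k'Y_k),\qquad\partial_{\tau'_k}^{r+1}\bar W'_k(0)=\partial_{\tau_k}^{r+1}\bar W_k(0).$$

Thus $W'$ satisfies the hypotheses with $j+1$, $C_1\lambda$ and $C_1^{r+1}L$. The exponent for $j+1$ is $2\theta$. Inserting (14) and (12) into the resulting bound gives (10). □

*Proof of Theorem 1* The hypotheses are symmetric in $\mu$ and $\nu$. It therefore suffices to show that

$$\operatorname{val}(\mu^K)\le\operatorname{val}(\nu^K)+CK^{-\alpha_r+4\eta}$$

for $0<\eta<1/10$. By Lemma 1(a), both values lie within a constant of $\inf_xf(x,0)$, so we may take $K$ large.

We first arrange that $f\ge0$ and $|\sigma_k|\le K^\eta$. Add a constant to $f$ so that $\inf_xf(x,0)=K$, and replace $f$ by its positive part. Replace $\sigma_k$ by its projection onto the ball of radius $K^\eta$. Assumption 2 is preserved. The modifications have no effect unless $\|z\|_\infty\ge cK^\eta$. By Lemma 1(a) and the Cauchy–Schwarz inequality, they change the expected cost of each policy by at most $C/K$.

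Put

$$\gamma=\tfrac12-\alpha_r,\qquad\lambda=K^{-\gamma-\eta},\qquad\delta=K^\eta\sqrt h/\lambda,\qquad\rho=\delta K^{2\eta}=K^{-\alpha_r+4\eta}.$$

Then $\delta\le1$. Choose $M\ge\max\{r+1,4/\eta\}$.

*A relaxed problem.* Under $\mu^K$, let the decision at stage $k$ be $u_k=(x_k,\zeta_k)$, with $\zeta_0=0$. Let the state follow (5), and let the cost be

$$f(x,\zeta)+C_0\sum_{k=0}^K\big(|z'_k-\zeta_k|-\rho\big)_+ .$$

By Lemma 1(b), every policy has expected cost at least $\operatorname{val}(\mu^K)-C_0\rho$, whatever $z_0'$ is. The value functions are $v_{K+1}=f(x,\zeta)$ and

$$v_k(u_{<k};w)=\inf_{u_k}\Big\{C_0(|w-\zeta_k|-\rho)_++\int v_{k+1}\big(u_{\le k};w+hb_{k+1}+\sqrt h\,\sigma_{k+1}e\big)\,\mu(de)\Big\}.$$

Here the coefficients are evaluated at $u_{\le k}$, and $b_{K+1}=0$, $\sigma_{K+1}=0$. For nonnegative Borel costs, this recursion gives universally measurable functions, and $v_0$ is the optimal value [4, Chap. 8]. Hence

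$$v_0(w)\ge\operatorname{val}(\mu^K)-C_0\rho\quad\text{for all }w. \tag{15}$$

By induction, each $v_k(u_{<k};\cdot)$ is either identically $+\infty$ or Lipschitz with constant $C_0(K+1)$.

*The slack.* Fix a policy $x$ of finite cost in $SP(\nu^K)$. Denote its innovations by $Y_k$ and its states by $\zeta_k$, and let $u_k=(x_k,\zeta_k)$. Put $n=K+1$, add an independent variable $Y_n$, and define

$$\tau_k=\sqrt h\,\sigma_k/\delta,\qquad\Gamma_k(y)=v_k(u_{<k};\zeta_{k-1}+hb_k+\delta y),\qquad\Phi_k(y)=\Gamma_k(y+\tau_kY_k)$$

for $1\le k\le n$. Let $\Phi_0(y)=v_0(\delta y)$. Both $\tau_k$ and $\Gamma_k$ are predictable, and $|\tau_k|\le\lambda$. For $k\le K$ we have $\Phi_k(y)=v_k(u_{<k};\zeta_k+\delta y)$, while $\Phi_n$ is the constant $f(x,\zeta)$. With $\pi(y)=C_0(\delta|y|-\rho)_+$, the recursion gives

$$s_k(y):=\int\Gamma_k(y+\tau_ke)\,\mu(de)-\Phi_{k-1}(y)+\pi(y)\ge0. \tag{16}$$

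Read as an upper bound on $\Phi_{k-1}$, this shows by backward induction that the values of all these functions are finite and integrable.

*Smoothing.* Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+K^{-2\eta}|y|^2})$, and let a tilde denote convolution with $\varphi$. Let $J$ denote the Taylor polynomial of degree $M$ at the origin. We have $|\nabla^i\varphi|\le C_iK^{-i\eta}\varphi$. Since $s_k\ge0$, it follows that

$$\|J\tilde s_k\|_0\le C\tilde s_k(0). \tag{17}$$

Since $\pi$ vanishes for $|y|\le K^{2\eta}$, we have $\|J\tilde\pi\|_0\le CK^{-3}$. The Lipschitz bound on $\Gamma_k$ gives $\|J\tilde\Gamma_k\|_1\le CK$ and $|\nabla^{M+1}\tilde\Gamma_k|\le CK^{-3}$.

Put $g_k=J\tilde\Gamma_k$, $W_k=g_k(\cdot+\tau_kY_k)$ and $W_0=J\tilde\Phi_0$. For every $t\in\mathbb R^m$, Taylor's formula gives

$$\|J[\tilde\Gamma_k(\cdot+t)]-g_k(\cdot+t)\|_0\le CK^{-3}(1+|t|)^{M+1}.$$

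Smoothing (16) and applying $J$ therefore yields

$$\bar W_k-W_{k-1}=J\tilde s_k+G_k+O(K^{-3}),\qquad G_k=\int g_k(\cdot+\tau_ke)\,(\nu-\mu)(de), \tag{18}$$

where the remainder is bounded in $E\|\cdot\|_0$.

*The quadrature error.* Write $\mathcal S=E\sum_k\tilde s_k(0)$ and $\mathcal E=E\sum_k\|G_k\|_0$. Both are finite. Since $W_n$ is constant, (17) and (18) give

$$\mathcal V_1(W)\le C\mathcal S+\mathcal E+CK^{-2}. \tag{19}$$

The moments of $\mu$ and $\nu$ agree up to order $r$. By Taylor's formula and (7),

$$\|G_k\|_0\le C\|\partial_{\tau_k}^{r+1}g_k\|_0\le C\sum_\iota|\partial_{\tau_k}^{r+1}\partial_\iota\bar W_k(0)|,$$

where $\iota$ now ranges over all index sequences of length at most $M$.

For each $\iota$, apply Lemma 3 to $\partial_\iota W$ with $j=1$ and $L=K^3$. Take for $S$ the indices at which the term above is at least $\lambda^{r+1}/L$. The other indices contribute at most $CK^{-2}$. We have $\mathcal V_1(\partial_\iota W)\le\mathcal V_1(W)$. The identity

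$$\bar W_k=E\Big[\sum_{i=k}^n(W_i-\bar W_{i+1})\,\Big|\,\mathcal G_{k-1}\Big]$$

gives $\mathcal A\le n\mathcal V_1(W)$. Consequently,

$$\mathcal E\le C(\log K)^{2r}\lambda^{r-1}(K\lambda^2)^{2^{-r}}\mathcal V_1(W)+CK^{-2}.$$

By (2), $(r-1)\gamma=(1-2\gamma)2^{-r}$. The factor multiplying $\mathcal V_1(W)$ is thus at most $C(\log K)^{2r}K^{-\eta}$, which tends to zero. Together with (19), this shows that $\mathcal E\le\mathcal S+CK^{-2}$ for large $K$.

Finally, evaluate (18) at the origin, sum over $k$ and take expectations:

$$Ef(x,\zeta)-\tilde\Phi_0(0)\ge\mathcal S-\mathcal E-CK^{-2}\ge-CK^{-2}.$$

By (15), $Ef(x,\zeta)\ge\operatorname{val}(\mu^K)-C\rho$. Taking the infimum over $x$ completes the proof. □

## 7 Proof of Theorem 2

We construct a problem in which the decision maker names a scenario of $Q$, one branch at a time, and pays for the distance between the actual states and those of the named scenario. The first state variable accumulates selected innovations. The second is the gain of a trading strategy, which cancels the largest fluctuations in the estimate below.

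In this section, $C$ depends only on $r$ and $B$. Let $\Theta\ge1$ be a large constant, to be fixed at the end, and put

$$A=\Theta^{r+1}/\Delta,\qquad\lambda=AK^{\alpha_r-1/2},\qquad N=K\lambda^2,\qquad R_i=N^{2^{1-i}}.$$

For large $K$, we have $\lambda\le1\le N$. Note that $R_1=N$ and $R_{i+1}^2=R_i$. The numbers $\lambda^{i-2}R_i$ decrease with $i$, and $\lambda^{r-1}R_{r+1}\ge A$ by (2). We shall obtain a gap of order $\sqrt h/\lambda=K^{-\alpha_r}/A$.

*Selecting the nodes.* The feasible decisions are $x_0=0$ and $(x_1,\dots,x_K)\in\operatorname{supp}Q$. We set $b_k=0$ throughout, and $f=+\infty$ at infeasible decisions. At infeasible histories, $\sigma_k=0$. Let $\nu_k$ be the local quadrature at the node $(x_1,\dots,x_{k-1})$, let $\bar x_k$ be its mean, and let $\Delta_{k,i}=\int e^i(\mu-\nu_k)(de)$.

By hypothesis, each node has a smallest index $l\le r+1$ such that $\lambda^{l-2}R_l|\Delta_{k,l}|\ge\Theta^l$. Call $(l,\operatorname{sign}\Delta_{k,l})$ the *type* of the node. There are at most $2r+2$ types. Fix a type $(l,\varsigma)$ whose indicator $a_k=a_k(x_1,\dots,x_{k-1})$ satisfies

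$$E^Q\sum_ka_k\ge K/(2r+2).$$

Here and below, $E^Q$ refers to the policy $x_k=\varepsilon_k$.

Suppose first that $l=1$. Take $\sigma_k=(a_k,0)^T$, and let $f$ be $\varsigma$ times the first component of $z_K$. Then $\operatorname{val}(\mu^K)=0$. At the selected nodes, $\varsigma\bar x_k\le-\Theta h/\lambda$. Hence $\operatorname{val}(Q)\le-\Theta\sqrt h/((2r+2)\lambda)$, as required. From now on, let $l\ge2$.

*A polynomial attached to each scenario.* We define polynomials $p_k(y)=\sum_{i=1}^lp_{k,i}y^i$, depending on $x_1,\dots,x_k$, with $|p_{k,i}|\le R_i$ and $p_{k,l}=\varsigma R_l$. Start with $p_0(y)=\varsigma R_ly^l$. If $a_k=0$, put $p_k=p_{k-1}$, $\omega_k=0$ and $\xi_k=0$. If $a_k=1$, let $g_k$ be the unique polynomial of degree $l$ such that

$$\int g_k(\cdot+\lambda e)\,\nu_k(de)=p_{k-1},$$

and let $W_k=g_k(\cdot+\lambda x_k)$. Obtain $p_k$ from $W_k$ by deleting the constant term and projecting the $i$th coefficient onto $[-R_i,R_i]$. Put

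$$\omega_k=p_k-W_k+W_k(0),\qquad\xi_k=W_k(0)-\lambda p_{k-1,1}(x_k-\bar x_k).$$

The equation for $g_k$ is triangular. Solving it from the top down shows that the leading coefficient is unchanged and that

$$|g_{k,i}-p_{k-1,i}|+|W_{k,i}-p_{k-1,i}|\le C\lambda R_{i+1},\qquad1\le i<l.$$

Since $p_{k-1}(0)=0$, we have $W_k(0)=\sum_{i\ge1}g_{k,i}\lambda^i\big(x_k^i-\int e^i\nu_k(de)\big)$. Hence $|\xi_k|\le C\lambda^2R_2$. Define

$$\chi(x)=\sum_{k,i}|\omega_{k,i}|+\max_k\Big|\sum_{i\le k}\xi_i\Big|.$$

We claim that $E^Q\chi\le CN$. Under $Q$, the $\xi_k$ are martingale differences, so the second term has expectation at most $C\sqrt K\lambda^2R_2\le CN$. For the first term, let $1\le i<l$. At a selected node, $W_{k,i}$ has conditional mean $p_{k-1,i}$ and conditional variance at most $C\lambda^2R_{i+1}^2=C\lambda^2R_i$. The projection satisfies

$$W_{k,i}^2\ge p_{k,i}^2+2R_i|\omega_{k,i}|.$$

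Summing over $k$ and using $p_{0,i}=0$ gives $E^Q\sum_k|\omega_{k,i}|\le CN$, which proves the claim.

*The problem.* Let

$$\sigma_k(x)=a_k\,(1,\;p_{k-1,1}/N)^T,\qquad\zeta_k(x)=\sqrt h\sum_{i\le k}\sigma_i(x)x_i,$$

and, for feasible $x$,

$$f(x,z)=\|z-\zeta(x)\|_\infty+\frac{\sqrt h}{\lambda}\Big(\frac{\chi(x)}{\Theta N}-\frac1K\sum_ka_k\Big).$$

Assumption 2 holds with $\kappa=2$. Under $Q$, the policy $x_k=\varepsilon_k$ has $z=\zeta(x)$. Therefore

$$\operatorname{val}(Q)\le\frac{\sqrt h}{\lambda}\Big(\frac C\Theta-\frac1{2r+2}\Big).$$

It remains to show that every feasible policy under $\mu^K$ satisfies

$$Ef(x,z)\ge-\frac C\Theta\,\frac{\sqrt h}{\lambda}. \tag{20}$$

The theorem then follows by fixing $\Theta$ large enough.

*Proof of (20).* Write $(y_k,y'_k)=\lambda(z_k-\zeta_k(x))/\sqrt h$ and $\Xi_k=p_k(y_k)-Ny_k'$, so that $\Xi_0=0$. If $a_k=0$, then $\Xi_k=\Xi_{k-1}$. If $a_k=1$, then $W_k(y_k)=g_k(y_{k-1}+\lambda\varepsilon_k)$, and

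$$\Xi_k-\Xi_{k-1}=\big[g_k(y_{k-1}+\lambda\varepsilon_k)-p_{k-1}(y_{k-1})-\lambda p_{k-1,1}(\varepsilon_k-\bar x_k)\big]-\xi_k+\omega_k(y_k).$$

The bracket does not involve $x_k$. Its conditional expectation given the past is

$$\sum_{i=1}^l\frac{\lambda^i}{i!}\Delta_{k,i}\,g_k^{(i)}(y_{k-1})-\lambda p_{k-1,1}\Delta_{k,1}.$$

We have $g_k^{(l)}=\varsigma\,l!\,R_l$, and $|g_k^{(i)}|\le CR_i$ on $[-1,1]$ for $i\ge1$. By the definition of the type, the conditional expectation is at least

$$\lambda^2(\Theta^l-C\Theta^{l-1})\ge\lambda^2\Theta$$

whenever $|y_{k-1}|\le1$ and $\Theta\ge C+1$.

Let $T$ be the first $k$ with $|(y_k,y_k')|>1$, or $T=K$ if there is none. Both $|y_T|$ and $|y'_T|$ are at most $Z=1+\lambda(B+\max_k|\varepsilon_k|)$. Since $\mu$ has all moments and $\lambda$ decays like a power of $K$, we have $EZ^{r+1}\le2$ for large $K$. It follows that $E|\Xi_T|+E|\omega_T(y_T)|\le CN$. Summing the increments of $\Xi$ up to $T$ now gives

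$$\lambda^2\Theta\,E\sum_{k\le T}a_k\le E\chi(x)+CN.$$

If $T<K$, then $\lambda\|z-\zeta(x)\|_\infty>\sqrt h$. Hence, in all cases,

$$\sum_{k\le T}a_k\ge\sum_{k\le K}a_k-\frac{K\lambda}{\sqrt h}\,\|z-\zeta(x)\|_\infty .$$

Combining the last two inequalities and multiplying by $\sqrt h/(\Theta N\lambda)$ gives (20). □
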